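\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\textnormal{kl}}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}

\title{Optimal Algorithms\\ for Competing Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study multiplayer bandits in matching markets. Each of $M$ players has her own mean rewards on $K$ arms, a collision is won by the player whom the arm ranks highest, and regret is measured against the player-optimal stable matching. With reward gap $\Delta$, the best previous bound we know for general markets is $O((M^2/\Delta^2+K/\Delta)\log T)$, whereas the lower bound has $M$ in place of $M^2$. We determine the exact asymptotic regret of every market, and attain it with a decentralized algorithm. In the worst case, the coefficient of $\log T$ is $\Theta(M/\Delta^2+K/\Delta)$. We also give an algorithm that uses no communication, no identities and no common clock. Its regret is $O((\kappa M/\Delta^2+K/\Delta)\log T)$ in every market and at every horizon. The factor $\kappa$ is at most doubly logarithmic in $1/\Delta$, and affects the order of the bound only when $K/M=\Delta^{-1+o(1)}$.
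\end{abstract}

\section{The Competing MAB problem}

The competing multi-armed bandit (MAB) problem \cite{liu2020} has $M\ge 2$ players and $K\ge M$ arms. Each arm $k$ has a strict ranking $\succ_k$ of the players. In every round, each player selects an arm or stays idle. An arm {\it serves} the highest-ranked player who selected it and {\it rejects} the others. If $k$ serves $i$, she collects an independent Bernoulli reward with mean $\mu_{ik}\in(0,1)$. Rejected and idle players collect nothing. The entries of each row of $\mu$ are distinct. A {\it market} consists of $\mu$ and the rankings. The players know $M$, $K$ and the horizon $T$, but not the market.

We consider two kinds of feedback. Under {\it rejection feedback}, a player sees only whether she was served, and her own reward. Under {\it collision sensing}, she also sees whether anyone else selected her arm.

A matching $m$ gives distinct arms to the players. We call $i$ the {\it owner} of $m(i)$, and an arm without an owner {\it free}. Player $i$ {\it envies} $k$ if $\mu_{ik}>\mu_{i,m(i)}$. The pair $(i,k)$ {\it blocks} $m$ if $i$ envies $k$, and $k$ is free or ranks $i$ above its owner. A matching is {\it stable} if no pair blocks it. One stable matching is best for all players at once \cite{gale}. We denote it by $m_\mu$, or simply $m$, and put $\mu_i^*=\mu_{i,m(i)}$. The regret of player $i$ under a policy $\pi$ is
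$$
R_i^\pi(T)=T\mu_i^*-\EE[\hbox{total reward of $i$ in rounds }1,\ldots,T],
$$
and $R^\pi(T)$ is the vector of these regrets. The {\it gap} of the market is
$$
\Delta=\min\{\mu_{ik}-\mu_{ik'}:\ \mu_{ik}\ge\mu_i^*,\ \mu_{ik'}<\mu_{ik}\},
$$
where the minimum is over $i,k,k'$. Every arm that $i$ envies has an owner, so $m(i)$ is one of her $M$ best arms. Hence $\Delta$ is at least the gap commonly used, which is the smallest difference among any player's $M+1$ best arms.

\medskip
When the players share the same means and a collision destroys the reward, Proutiere and Wang \cite{dpe} showed that decentralized players can reach the exact centralized regret constant. In the competing model (see \cite{survey} for an overview), the known bounds do not even agree in order. Sankararaman et al.\ \cite{sankararaman} proved a lower bound of order $(M/\Delta^2+K/\Delta)\log T$, which is attained when all arms have the same ranking \cite{wangli}. For general markets, \cite{zhang,kongli} obtained $O(K\log T/\Delta^2)$, and Kong, Wang and Li \cite{kwl} obtained $O((M^2/\Delta^2+K/\Delta)\log T)$. These algorithms coordinate the players explicitly. Without coordination, logarithmic regret was obtained for a structured class of markets \cite{maheshwari}. The uncoordinated algorithm of \cite{liu2021} covers all markets, but it observes the winners of all arms, competes only with each player's worst stable partner, and has a bound exponential in $M^4$.

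\medskip
We first identify the exact limit. A policy is {\it uniformly good} if, for every $\mu$ and $\alpha>0$, the expected number of rounds in which some player $i$ is not served by $m_\mu(i)$ is $o(T^\alpha)$. Let $E=\{(i,k):k\ne m(i)\}$ and $I_{ik}=\kl(\mu_{ik},\mu_i^*)$, where $\kl$ is the Bernoulli Kullback--Leibler divergence. The following subsets of $E$ are called {\it critical}.
\begin{itemize}
\item[(i)] Each singleton $\{(i,k)\}$ such that $k$ is free or ranks $i$ above its owner.
\item[(ii)] One set for each cyclic sequence of distinct players $i_1,\ldots,i_p$ with $p\ge2$. Writing $k_s=m(i_{s+1})$, it consists of the pairs $(i_s,k_s)$ such that $i_s$ does not envy $k_s$, and of the pairs $(j,k_s)$ such that $j$ envies $k_s$ and $j\succ_{k_s}i_s$.
\end{itemize}
A vector $n\in\mathbb{R}_+^E$ of exploration rates is {\it sufficient} if
\begin{equation}\label{eq:suff}
\sum_{e\in Z}n_eI_e\ge1\qquad\hbox{for every critical set }Z.
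\end{equation}
The constraints of type (ii) say that every cycle of a weighted digraph on the players has length at least 1, so they can be checked in polynomial time. Player $i$ is away from her arm both when she explores and when someone else explores it. We therefore define
\begin{equation}\label{eq:r}
r_i(n)=\mu_i^*\max\Big\{\sum_{k\ne m(i)}n_{ik},\ \sum_{j\ne i}n_{j,m(i)}\Big\}-\sum_{k\ne m(i)}\mu_{ik}n_{ik}.
\end{equation}
The regrets of different players trade off against each other. To compare them, we fix a {\it criterion}: a convex, nondecreasing, Lipschitz function $\phi:\mathbb{R}^M\to\mathbb{R}$, such as the maximum. Let
$$
C_\phi(\mu)=\inf\{\phi(r(n)):\ n\hbox{ is sufficient}\}.
$$
The value $-\infty$ is allowed, since an unstable matching may pay more than $m$.

\begin{theorem}\label{th:low}
Every uniformly good policy $\pi$, even a centralized one that knows the rankings, satisfies
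$$
\liminf_{T\to\infty}\phi\Big(\frac{R^\pi(T)}{\log T}\Big)\ge C_\phi(\mu).
$$
\end{theorem}

The cycle constraints matter already for $M=K=2$. Suppose that player $i$ prefers arm $i$ and is ranked first there. No change of the means can make a pair block. Still, (\ref{eq:suff}) requires $n_{12}I_{12}+n_{21}I_{21}\ge1$, because the players must rule out that both would gain from a swap.

\begin{corollary}\label{cor}
In every market,
$$
C_{\max}(\mu)\le\frac{M-1}{2\Delta^2}+\frac{K-M}{2\Delta}.
$$
Conversely, for all $M$, $K$ and $\Delta\le1/4$, some market with gap $\Delta$ has
$$
C_{\max}(\mu)\ge(1-o(1))\max\Big\{\frac{M-1}{2\Delta^2},\frac{K-1}{2\Delta}\Big\},
$$
where $o(1)\to0$ as $\Delta\to0$, uniformly in $M$ and $K$.
\end{corollary}

We show below that decentralized players can attain $C_\phi(\mu)$ exactly. We also show that they can nearly attain the rate of Corollary \ref{cor} at every horizon without communicating.

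\section{Two Decentralized Algorithms}

\subsection{Parsimonious Deferred Acceptance}

PDA (Parsimonious Deferred Acceptance) uses rejection feedback only. All players run the same code. They have no identities, never consult a common clock, and send no messages.

As in \cite{kwl}, a player claims an arm only once she knows it is the best one still open to her. She may be displaced $M-1$ times. If she explores afresh after each displacement, at a cost of order $M\log T/\Delta^2$, the total is quadratic in $M$. If she instead ranks all relevant arms in advance, she may pay $K\log T/\Delta^2$.

PDA avoids both costs by combining coarse {\it surveys} of all remaining arms with accurate {\it focus} steps on the $M$ most promising ones. A second focus step at the same accuracy is needed only when all remaining arms have close means. A much finer survey is then cheap. This produces a square-root recursion, of the kind familiar from batched bandits, which allows only a few focus steps per accuracy level.

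Each player keeps a set $A$ of {\it active} arms and a target accuracy $\varepsilon$. For each arm $k$, she keeps a confidence interval $[L_k,U_k]$ and an upper bound $a_k$ on its length. Let $\Lambda=\lceil8\log T\rceil$. There are two routines.

\medskip
\noindent{\bf Sample$(S,\gamma)$.} Here $S\subseteq A$, and $\gamma\le1/2$ is a power of two. Put $q=\Lambda/\gamma^2$ and $s=\max\{|S|,2M\}$. For $4sq$ rounds, the player draws her action at random: each arm of $S$ has probability $1/s$, and she is idle with the remaining probability. She then treats each $k\in S$ as follows.
\begin{itemize}
\item If $k$ served her at least $q$ times during the call, let $x$ be the average of the first $q$ of these rewards. She intersects $[L_k,U_k]$ with $[x-\gamma/2,x+\gamma/2]$ and sets $a_k\gets\min\{a_k,\gamma\}$.
\item Otherwise she {\it closes} $k$, that is, she removes it from $A$.
\end{itemize}

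\noindent{\bf Hold$(k)$.} The player selects $k$ in every round until she has been rejected $\Lambda$ times in a row. She then closes $k$.

\medskip
A sampling player selects any given arm with probability at most $1/(2M)$. Persistent rejection therefore reveals a holder, and this is why no messages are needed.

Algorithm \ref{alg} gives the full procedure. It uses the budget
$$
H(\varepsilon)=M/\varepsilon^2+K/\varepsilon.
$$
If $A$ or an interval ever becomes empty, the player stays idle from then on.

\begin{algorithm}[htb]
\textbf{Initialization:} $A\gets\{1,\ldots,K\}$, $\varepsilon\gets1$, and $[L_k,U_k]\gets[0,1]$, $a_k\gets1$ for all $k$.\\
\textbf{Repeat:}\\
\quad 1. If $|A|>M$, let $b$ be the $M$-th largest of $(L_k)_{k\in A}$, and\\
\qquad {\it discard} from $A$ every arm with $U_k<b$.\\
\quad 2. Compute the {\it contenders} ${\cal C}=\{k\in A:U_k\ge\max_{k'\in A}L_{k'}\}$, and\\
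\qquad $w=\max_{k\in A}a_k$, \quad $d=\max_{k\in A}U_k-\min_{k\in A}L_k$.\\
\quad 3. Execute the first case that applies.\\
\qquad (a) If ${\cal C}$ is a single arm $k$: Hold$(k)$.\\
\qquad (b) If $a_k\le\varepsilon$ for all $k\in{\cal C}$: $\varepsilon\gets\varepsilon/2$.\\
\qquad (c) {\it Survey.} If $Kd/w^2<9H(\varepsilon)$: Sample$(A,w/2)$.\\
\qquad (d) {\it Focus.} Otherwise: Sample$(S,\varepsilon)$, where $S$ consists of\\
\qquad\qquad the $\min\{M,|A|\}$ active arms with the largest $L_k$.
\caption{PDA, for one player}\label{alg}
\end{algorithm}

\subsection{Decentralized Cycle Verification}

DCV (Decentralized Cycle Verification) aims at the exact constant for a given criterion $\phi$, under collision sensing. As in \cite{dpe}, arms are explored only to compare them with an incumbent whose mean is known accurately. The pattern of estimating, verifying and falling back on uniform exploration is that of \cite{lattimore}. Put
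$$
\tau=\log T,\quad N_0=\lceil\sqrt\tau\rceil,\quad\eta=\tau^{-1/5},\quad B=\tau^{1/30},\quad\zeta=\tau^{-1/20}.
$$

\noindent{\bf Initialization and communication.} All players select arm 1 until they are served, and then stay idle until round $M$ ends. The round in which a player is served becomes her identity, as in \cite{sankararaman}. Bits are sent through collisions, as in \cite{sic}: the receiver selects arm 1, the sender selects it or not, and the others stay idle. Each pair of players meets once on each arm and reports the winner to everyone. All rankings are then known.

\medskip
\noindent{\bf Estimation.} The players rotate over the arms without collisions until each pair $(i,k)$ has $N_0$ samples. They exchange the empirical means $\hat\mu$, which takes $O(\log\tau)$ rounds. A hat denotes an object computed from $\hat\mu$ in place of $\mu$. Using a common tie-breaking rule, the players compute
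$$
\hat n\in\arg\min\{\phi(\hat r(n)):\ n\in[0,B]^{\hat E}\hbox{ is sufficient for }\hat\mu\}.
$$
They go directly to the fallback if $\hat\mu$ has an entry in $\{0,1\}$ or a tie within a row, or if no such $n$ exists.

\medskip
\noindent{\bf Verification.} Each $e\in\hat E$ is sampled $N_e=\lceil(1+\zeta)\hat n_e\tau\rceil+N_0$ times, following the schedule of Lemma \ref{lem:sched} below. The pairs of $\hat m$ are then sampled by playing $\hat m$ for $\lceil\tau^2\rceil$ rounds. Each player announces whether all her new averages are within $\eta$ of the corresponding entries of $\hat\mu$. If all say yes, the test {\it passes}, and they play $\hat m$ until the horizon.

\medskip
\noindent{\bf Fallback.} Otherwise each pair is sampled $\lceil\tau^2\rceil$ more times. The players exchange the resulting orders of the arms, with ties broken by index. They play the player-optimal stable matching for these orders until the horizon.

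\medskip
Collision sensing is used only to send bits. Under rejection feedback, $i$ can send a bit to $j$ whenever some arm ranks $i$ above $j$, by repeating the signal on every arm. Relaying over all ordered pairs of players $M$ times then reaches everybody, unless the players split into two groups such that every arm ranks the whole first group above the second. Outside such markets, DCV thus also works with rejection feedback.

\section{Regret Analysis}

Define
$$
\kappa=\log_2\Big(1+\frac{\log(4/\Delta)}{\log(2+M/(K\Delta))}\Big).
$$

\begin{theorem}\label{th:pda}
Under rejection feedback, PDA is uniformly good. There is a universal constant $C$ such that in every market, for every player $i$ and every $T\ge2$,
$$
R_i^{\rm PDA}(T)\le C\Big(\frac{\kappa M}{\Delta^2}+\frac K\Delta\Big)\log T.
$$
\end{theorem}

We always have $1\le\kappa\le\log_2\log_2(8/\Delta)$. If $K/M\le\Delta^{-1+c}$ with $c>0$, then $\kappa\le\log_2(3+1/c)$. If $K/M\ge\kappa/\Delta$, the second term dominates the first. In both ranges, the bound matches Corollary \ref{cor} up to a constant. We do not know whether $\kappa$ can be removed at finite horizons in the window between them.

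The regret bound also holds if the players start in different rounds and each player's regret is counted from her start. The proof is unchanged, with absent players treated as idle.

\begin{theorem}\label{th:dcv}
Under collision sensing, for every criterion $\phi$, DCV is uniformly good and satisfies, in every market,
$$
\lim_{T\to\infty}\phi\Big(\frac{R^{\rm DCV}(T)}{\log T}\Big)=C_\phi(\mu).
$$
\end{theorem}

Taking $\phi(x)=\max_i(x_i-r_i(n))$ shows that, for each sufficient $n$, all the bounds $r_i(n)$ can be met at once. Theorems \ref{th:low} and \ref{th:dcv} thus describe the whole trade-off between the players' regrets, and a central controller cannot improve it.

\subsection{Preliminaries}

The following two lemmas are proved in the appendix. Let $\lambda$ be another matrix of means, with the same rankings of the players. Keeping $m=m_\mu$, denote by $Z(\lambda)$ the set of pairs $(i,k)\in E$ for which $\lambda_{ik}-\lambda_{i,m(i)}$ and $\mu_{ik}-\mu_{i,m(i)}$ have opposite signs.

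\begin{lemma}\label{lem:crit}
If $m_\lambda\ne m$, then $Z(\lambda)$ contains a critical set. If $Z(\lambda)$ is a critical set, then $m_\lambda\ne m$. In particular, critical sets are nonempty.
\end{lemma}

\begin{lemma}\label{lem:sched}
For any nonnegative integers $(N_e)_{e\in E}$, there is a collision-free schedule of at most $\sum_eN_e$ rounds that samples each $e\in E$ exactly $N_e$ times, and in which each player $i$ is away from $m(i)$ in exactly
$$
\max\Big\{\sum_{k\ne m(i)}N_{ik},\ \sum_{j\ne i}N_{j,m(i)}\Big\}
$$
rounds. Its regret vector is therefore $r(N)$.
\end{lemma}

We also use the inequalities of Hoeffding and Chernoff. If $x$ is the average of $N$ independent Bernoulli variables with mean $p$, and $J\subseteq[0,1]$ is a closed interval, then
\begin{equation}\label{eq:conc}
\PP[|x-p|>u]\le2e^{-2Nu^2},\qquad\PP[x\in J]\le\exp\Big(-N\inf_{y\in J}\kl(y,p)\Big).
\end{equation}

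\subsection{Proof of Theorem \ref{th:pda}}

Since regret is at most $T$, we may assume $T\ge K$. We let calls that are in progress at the horizon run to completion.

A round is {\it clean} for $(i,k)$ if no sampling player other than $i$ selects $k$. Given the past, this has probability at least $1/2$, independently of the action of $i$. Let ${\cal G}$ be the event that the following hold for all $i$, $k$ and $t\le T$.
\begin{itemize}
\item[(G1)] If $i$ starts Sample$(S,\gamma)$ in round $t$ with $k\in S$, then during this call she selects $k$ in at least $q$ rounds that are clean for $(i,k)$.
\item[(G2)] If this call produces an average $x$ for $k$, then $|x-\mu_{ik}|\le\gamma/2$.
\item[(G3)] One of the rounds $t,\ldots,t+\Lambda-1$ is clean for $(i,k)$.
\end{itemize}
Condition on the history before round $t$. The count in (G1) dominates a binomial variable with mean $2q$, so (G1) fails with probability at most $e^{-q/4}\le e^{-\Lambda}$. By (\ref{eq:conc}), (G2) fails with probability at most $2e^{-\Lambda/2}$. Finally, (G3) fails with probability at most $2^{-\Lambda}$. There are at most $T^3$ triples $(i,k,t)$, so
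$$
\PP[{\cal G}^c]\le4/T.
$$

The next three lemmas hold on ${\cal G}$ and concern rounds up to $T$. On this event, every interval contains its mean. The best active arm of a player is then always a contender, so she only ever holds her best active arm.

\begin{lemma}\label{lem:da}
(a) If $i$ has closed $k$, then in all later rounds $k$ is held by a player whom it ranks above $i$.\\
(b) The arm $m(i)$ is always active for $i$. Hence every arm $k$ that she holds has $\mu_{ik}\ge\mu_i^*$.\\
(c) There are at most $M\Lambda$ rounds in which $i$ holds an arm that is also held by a higher-ranked player.
\end{lemma}

\bp (a) As long as no higher-ranked player has held $k$, player $i$ is served in every clean round in which she selects $k$. By (G1) and (G3), she cannot close $k$ during this time. Apply this observation to the highest-ranked player who has held $k$ so far: she must still be holding it. Together these two facts give (a).

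(b) A discarded arm is worse than $M$ other arms, so $m(i)$ is never discarded. Suppose that some player $i$ closes $k=m(i)$, and consider the first such closure. Some $j\succ_ki$ started to hold $k$ earlier, when $m(j)$ was still active for her. Since $k\ne m(j)$, we get $\mu_{jk}>\mu_j^*$. Then $(j,k)$ blocks $m$, a contradiction.

(c) By (b), $i$ calls Hold at most $M$ times. Once a higher-ranked player holds her arm, some higher-ranked player holds it forever. Her call then ends within $\Lambda$ rounds.
\ep

Define the {\it weight} of a call to Sample as $4q=4\Lambda/\gamma^2$. The call lasts $s$ times its weight.

\begin{lemma}\label{lem:weight}
Every player always has $\varepsilon\ge\Delta/4$. The total weight of her calls is at most $W=C_0\kappa\Lambda/\Delta^2$, where $C_0$ is a universal constant.
\end{lemma}

\bp Suppose that player $i$ executes case (b). Her best active arm $k$ is a contender with $\mu_{ik}\ge\mu_i^*$, and another contender $k'$ has $U_{k'}\ge L_k$. Hence
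$$
\Delta\le\mu_{ik}-\mu_{ik'}\le a_k+a_{k'}\le2\varepsilon.
$$
After halving, we still have $\varepsilon\ge\Delta/4$.

At a survey or a focus step, case (b) does not apply, so $w>\varepsilon\ge\Delta/4$. Each survey at least halves $w$. The surveys therefore have total weight $O(\Lambda/\Delta^2)$.

Now fix $\varepsilon$, and suppose that $f\ge1$ focus steps use this value. Put $z=1+M/(K\varepsilon)$, so that $H(\varepsilon)=Kz/\varepsilon$. To each of these steps we attach the number $X=dz/\varepsilon$. Since $d\le1$ and the survey condition fails,
\begin{equation}\label{eq:X}
\frac z\varepsilon\ \ge\ X\ \ge\ \Big(\frac{3wz}\varepsilon\Big)^2\ >\ 9z^2.
\end{equation}

Consider two consecutive such steps, and use primes for the later one. At the later step, some contender $k$ has $a'_k>\varepsilon$. This arm was active but was not sampled at the earlier step. At that step we thus had $|A|>M$ and $L_k\le b$, so $U_k\le b+w$.

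Intervals only shrink, and $k$ is a contender at the later step. Hence all active arms then have lower endpoint at most $b+w$, and upper endpoint at most $b+2w$. On the other hand, each of them survived the discard at the earlier step. It had upper endpoint at least $b$ then, so its lower endpoint is at least $b-w$. It follows that $d'\le3w$, and (\ref{eq:X}) gives
$$
X'\le 3wz/\varepsilon\le\sqrt X.
$$

Iterating and using (\ref{eq:X}) again, we get $2^{1-f}\log(z/\varepsilon)>2\log(3z)$. Thus
$$
2^f\le1+\frac{\log(4/\Delta)}{\log(3z)}.
$$
Let $u=4\varepsilon/\Delta\ge1$. Since $2+M/(K\Delta)\le3zu$ and $\log(3z)\ge1$, we have
$$
\log(2+M/(K\Delta))\le(1+\log u)\log(3z)\le u\log(3z).
$$
Therefore $f\le\kappa+\log_2u$. The focus steps have total weight at most
$$
\frac{64\Lambda}{\Delta^2}\sum_u\frac{\kappa+\log_2u}{u^2}=O\Big(\frac{\kappa\Lambda}{\Delta^2}\Big),
$$
because the values $u\ge1$ lie in a geometric progression of ratio 2.
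\ep

A survey is {\it large} if $|A|>2M$. Every other call to Sample has $s=2M$.

\begin{lemma}\label{lem:large}
The sum of $\max_{k\in A}(\mu_i^*-\mu_{ik})$ over all rounds of the large surveys of player $i$ is $O(\Lambda H(\Delta))$.
\end{lemma}

\bp Let $w_*$ and $d_*$ be the values of $w$ and $d$ at her last large survey. Its active set contains $m(i)$, so it contains more than $M$ arms with mean at least $\mu_i^*-d_*$. These arms are active at every large survey.

At a large survey with parameter $w$, we therefore have $b\ge\mu_i^*-d_*-w$. Every arm that survives the discard has mean at least $\mu_i^*-d_*-2w$. This survey lasts at most $16K\Lambda/w^2$ rounds. Summing over the distinct powers of two $w\ge w_*$ gives at most
$$
16K\Lambda\sum_w\frac{d_*+2w}{w^2}\le16\Lambda\Big(\frac{2Kd_*}{w_*^2}+\frac{4K}{w_*}\Big).
$$
By the survey condition and Lemma \ref{lem:weight}, $Kd_*/w_*^2<9H(\Delta/4)$ and $w_*>\Delta/4$.
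\ep

\noindent{\bf Proof of Theorem \ref{th:pda}.} The {\it loss} of $i$ in a round is $\mu_i^*-\mu_{ik}$ if $k$ serves her, and $\mu_i^*$ if no arm does. Her regret is her expected total loss. The event ${\cal G}^c$ contributes at most 4. On ${\cal G}$, her loss is nonpositive whenever she is served by an arm that she holds. Every other round falls in one of four cases.

\begin{enumerate}
\item {\it She is in a call to Sample with $s=2M$.} By Lemma \ref{lem:weight}, there are at most $2MW$ such rounds.
\item {\it She is served during a large survey.} By Lemma \ref{lem:large}, these rounds cost $O(\Lambda H(\Delta))$.
\item {\it She holds an arm together with a higher-ranked holder.} By Lemma \ref{lem:da}, there are at most $M\Lambda$ such rounds.
\item {\it She collides with another player, and at least one of the two is sampling.} Suppose that a player $j$ samples in round $t$ with parameter $s_j(t)$. Given the past, she meets any specified other player with probability at most $1/s_j(t)$. The sum of $1/s_j(t)$ over her sampling rounds is at most $W$ on ${\cal G}$, and at most $T$ always. Its expectation is thus at most $W+4$. There are $2(M-1)$ ordered pairs of players that include $i$, so this case covers at most $2M(W+4)$ rounds in expectation.
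\end{enumerate}
Adding these terms proves the regret bound.

It remains to show that PDA is uniformly good. On ${\cal G}$, some player is sampling in at most $2KMW$ rounds, and two holders share an arm in at most $M^2\Lambda$ rounds. In any other round, the players hold distinct arms, and by Lemma \ref{lem:da}(b) each does at least as well as under $m$. An arm that $i$ prefers to her current one is among her $M$ best and is not active, so she has closed it. By Lemma \ref{lem:da}(a), the current matching is stable. It therefore equals $m$. The expected number of rounds in which $m$ is not played is thus $O(\log T)$.
\ep

\subsection{Proof of Theorem \ref{th:dcv}}

Fix the market. Constants in this subsection may depend on it and on $\phi$.

\begin{lemma}\label{lem:wrong}
For large $T$, the final matching chosen by DCV differs from $m$ with probability at most $2/T$.
\end{lemma}

\bp By (\ref{eq:conc}), the fallback misorders two arms with probability $e^{-\Omega(\tau^2)}\le1/T$. Now condition on an estimate $\hat\mu$ that leads to verification with $\hat m\ne m$. We show that the test passes with probability at most $1/T$, uniformly in $\hat\mu$.

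If $|\hat\mu_{i,\hat m(i)}-\mu_{i,\hat m(i)}|>2\eta$ for some $i$, the probability is at most $2e^{-2\eta^2\tau^2}\le1/T$. Assume then that all these differences are at most $2\eta$.

Apply Lemma \ref{lem:crit} with $\hat\mu$ as the base matrix and $\mu$ as the alternative. It gives a critical set $Z$ of $\hat\mu$ on which the two matrices make opposite comparisons with $\hat m$. Let $e=(i,k)\in Z$. If $\hat\mu_e<\hat\mu_{i,\hat m(i)}$, then $\mu_e+2\eta\ge\hat\mu_{i,\hat m(i)}$, so $\kl(\hat\mu_e,\mu_e+2\eta)\ge\hat I_e$. In the opposite case, the same holds with $\mu_e-2\eta$.

For any $c>0$, the function $\kl$ is H\"older continuous with exponent $1/2$ on $[0,1]\times[c,1-c]$. Hence there is a constant $C_1$, depending only on $\mu$, such that for large $T$,
$$
\kl(y,\mu_e)\ge\hat I_e-C_1\sqrt\eta\qquad\hbox{whenever }y\in[0,1],\ |y-\hat\mu_e|\le\eta.
$$
The verification samples are independent. By (\ref{eq:conc}) and the sufficiency of $\hat n$, the test passes with probability at most
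$$
\exp\Big(-(1+\zeta)\tau\sum_{e\in Z}\hat n_e(\hat I_e-C_1\sqrt\eta)\Big)\le\exp\big(-(1+\zeta)\tau(1-C_1MKB\sqrt\eta)\big).
$$
Since $B\sqrt\eta=\tau^{-1/15}=o(\zeta)$, this is at most $1/T$ for large $T$.
\ep

\noindent{\bf Proof of Theorem \ref{th:dcv}.} DCV always chooses its final matching within $O(\tau^2)$ rounds. By Lemma \ref{lem:wrong}, it is uniformly good.

Let ${\cal F}$ be the event that all averages computed during estimation and verification are within $\eta/2$ of their means. By (\ref{eq:conc}),
$$
\PP[{\cal F}^c]\le4MK\exp(-\tau^{1/10}/2).
$$
Together with Lemma \ref{lem:wrong}, this shows that ${\cal F}^c$ contributes $O(1)$ in absolute value to each regret.

On ${\cal F}$, for large $T$, the rows of $\hat\mu$ are ordered as those of $\mu$. Thus $\hat m=m$, and the two matrices have the same critical sets. Fix a sufficient vector $n$ and $\theta>0$. For large $T$, the vector $(1+\theta)n$ lies in $[0,B]^E$ and is sufficient for $\hat\mu$. So $\hat n$ exists, and the test passes. The maps $\hat r$ and $r$ differ by $O(B\eta)=o(1)$ on $[0,B]^E$. Hence, uniformly on ${\cal F}$,
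$$
\phi(r(\hat n))\le\phi(r((1+\theta)n))+o(1).
$$

Initialization, estimation and communication take $o(\tau)$ rounds. By Lemma \ref{lem:sched}, the vector of losses during verification is $r(N)$. The map $r$ is Lipschitz and positively homogeneous, and
$$
|N_e/\tau-\hat n_e|\le\zeta B+(N_0+1)/\tau=o(1).
$$
It follows that $R^{\rm DCV}(T)/\tau=\EE[r(\hat n)\mid{\cal F}]+o(1)$. By Jensen's inequality,
$$
\limsup_{T\to\infty}\phi\big(R^{\rm DCV}(T)/\tau\big)\le\phi(r((1+\theta)n)).
$$
Let $\theta\to0$ and take the infimum over $n$. Theorem \ref{th:low} gives the reverse inequality.
\ep

\subsection{Proofs of Theorem \ref{th:low} and Corollary \ref{cor}}

The change of measure below is the standard one behind the Graves--Lai bound \cite{graves}. Lemma \ref{lem:crit} is what makes the resulting constraints explicit.

\medskip
\noindent{\bf Proof of Theorem \ref{th:low}.} For $e=(i,k)\in E$, let $n_e(T)\log T$ be the expected number of rounds in which $k$ serves $i$. Fix a critical set $Z$ and $\theta>0$. Define $\lambda$ by moving each entry $\mu_{ik}$ with $(i,k)\in Z$ just across $\mu_i^*$, and leaving the other entries unchanged. We do this without creating ties, and so that $\kl(\mu_e,\lambda_e)\le(1+\theta)I_e$. By Lemma \ref{lem:crit}, $m_\lambda\ne m$.

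Let $Y$ be the fraction of rounds in which every player $i$ is served by $m(i)$. Since $\pi$ is uniformly good, $\EE_\mu Y\to1$ and $\EE_\lambda Y=o(T^{\alpha-1})$ for all $\alpha>0$. The chain rule and the data-processing inequality for $[0,1]$-valued statistics \cite{garivier} give
$$
\log T\sum_{e\in Z}n_e(T)\,\kl(\mu_e,\lambda_e)\ge\kl(\EE_\mu Y,\EE_\lambda Y)\ge\EE_\mu Y\,\log\frac1{\EE_\lambda Y}-\log2.
$$
The right side is at least $(1-o(1))\log T$. Letting $\theta\to0$, we obtain $\liminf_T\sum_{e\in Z}n_e(T)I_e\ge1$.

There are finitely many critical sets, and all are nonempty. So adding a suitable $o(1)$ to every coordinate of $n(T)$ makes it sufficient. Since $r$ and $\phi$ are Lipschitz, $\liminf_T\phi(r(n(T)))\ge C_\phi(\mu)$.

Finally, $m(i)$ does not serve $i$ when another arm serves her, nor when it serves another player. Hence $R_i^\pi(T)/\log T\ge r_i(n(T))$. The theorem follows because $\phi$ is nondecreasing.
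\ep

\noindent{\bf Proof of Corollary \ref{cor}.} The vector $n_e=1/I_e$ is sufficient, because critical sets are nonempty. Separating the free arms in (\ref{eq:r}), we get
$$
r_i(n)\le\sum_{k\ {\rm free}}\frac{\mu_i^*-\mu_{ik}}{I_{ik}}+\max\Big\{\sum_{j\ne i}\frac1{I_{i,m(j)}},\ \sum_{j\ne i}\frac1{I_{j,m(i)}}\Big\}.
$$
The upper bound follows from Pinsker's inequality $I_{ik}\ge2(\mu_{ik}-\mu_i^*)^2$ and from $|\mu_{ik}-\mu_i^*|\ge\Delta$.

For the converse we use a market of the type considered in \cite{sankararaman}. All arms have the ranking $1\succ\cdots\succ M$. For $i<M$, let $\mu_{ii}=1/2+\Delta$ and $\mu_{iM}=1/2$, with the other entries of row $i$ in $(1/2-\Delta^2,1/2)$. Let $\mu_{MM}=1-\Delta$, with the other entries of row $M$ in $(0,\Delta)$. Then $m(i)=i$, and the gap is $\Delta$.

The pairs $(i,M)$ for $i<M$, and $(1,k)$ for $k>1$, are critical singletons. Every sufficient $n$ therefore satisfies
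$$
r_M(n)\ge\frac{(1-2\Delta)(M-1)}{\kl(1/2,1/2+\Delta)},\qquad r_1(n)\ge\frac{\Delta(K-1)}{\kl(1/2-\Delta^2,1/2+\Delta)}.
$$
Both denominators equal $(2+o(1))\Delta^2$.
\ep

\appendix

\section{Matching lemmas}

Fix a matrix $\lambda$ and a matching $m$. An {\it improvement cycle} is a cyclic sequence of distinct players $i_1,\ldots,i_p$, with $p\ge2$, such that $i_s$ is the highest-ranked player at $m(i_{s+1})$ among those who envy that arm. The next lemma is a classical fact about such cycles (see \cite{erdil}). We include its short proof.

\begin{lemma}\label{lem:cycle}
Under $\lambda$, we have $m=m_\lambda$ if and only if $m$ is stable and has no improvement cycle.
\end{lemma}

\bp Assume that $m$ is stable. Given an improvement cycle, move each $i_s$ to $m(i_{s+1})$. These players gain and nobody loses, so no new envy appears. Each arm that changes owner ranks its new owner above everyone who still envies it. The new matching is therefore stable, and $m\ne m_\lambda$.

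Conversely, suppose that $J=\{i:m(i)\ne m_\lambda(i)\}$ is nonempty. Under $m$, each $i\in J$ envies $m_\lambda(i)$. By stability this arm has an owner, who must belong to $J$. Thus $m_\lambda(J)=m(J)$.

For $k\in m(J)$, let $j(k)$ be the highest-ranked player who envies $k$ under $m$. If $j(k)\notin J$, she also envies $k$ under $m_\lambda$, and $k$ ranks her above its owner in $m_\lambda$. This contradicts the stability of $m_\lambda$. Hence $i\mapsto j(m(i))$ maps $J$ to itself, and it has no fixed point. Any cycle of this map, read backwards, is an improvement cycle.
\ep

\noindent{\bf Proof of Lemma \ref{lem:crit}.} Suppose that $m_\lambda\ne m$. If some pair blocks $m$ under $\lambda$, it forms a critical singleton. It does not block under $\mu$, so it belongs to $Z(\lambda)$.

Otherwise Lemma \ref{lem:cycle} gives an improvement cycle $i_1,\ldots,i_p$ under $\lambda$. Under $\lambda$, each $i_s$ envies $k_s=m(i_{s+1})$, and no player ranked above her does. Every pair in the critical set of this cycle has therefore changed sign.

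Conversely, suppose that $Z(\lambda)$ is critical. If it has type (i), its pair blocks $m$ under $\lambda$. If it has type (ii), the corresponding sequence is an improvement cycle under $\lambda$. In both cases $m_\lambda\ne m$, by Lemma \ref{lem:cycle}. Taking $\lambda=\mu$ shows that the empty set is not critical.
\ep

\noindent{\bf Proof of Lemma \ref{lem:sched}.} Form a directed multigraph on the arms, with $N_{ik}$ arcs from $m(i)$ to $k$. Remove simple directed cycles until none is left. Then remove maximal directed paths until no arc is left. Such a path starts at a vertex of in-degree zero and ends at a vertex of out-degree zero. At each vertex it visits, a removed cycle or path thus lowers the maximum of the in-degree and the out-degree by exactly one.

Use one round for each removed cycle or path. The owner of each visited arm follows the arc that leaves it, or stays idle if there is none. Everyone else selects her own arm. There is no collision, and every arc yields one sample. Player $i$ is away exactly when $m(i)$ is visited. The number of these rounds is the maximum of the initial in-degree and out-degree of $m(i)$, as required.
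\ep

\end{document}
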